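\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Sharp Rates for the Incompleteness of Index-Based Passivation\\
of MIMO LTI Systems}
\author{Claude}
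\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharf and Zelazo parameterized the static input-output transformations that
passivize every system with given passivity indices. We ask how close this
family can come to containing all passivizing transformations of one system. We
measure the gap by the amount by which both indices must be raised before it
does. For minimal linear time-invariant systems with $d\ge2$ inputs and outputs,
we prove that the gap is never zero. For fixed $d$ and fixed indices, its infimum
over systems of order at most $n$ is $\Theta(n^{-2/(d-1)})$. We also determine
the order needed to reach any given gap, up to a factor polynomial in $d$ and
logarithmic in the accuracy. For passive systems and a gap $0<\eps<1/2$, it is
$\big(\frac{1+2\eps}{4\eps}\big)^{(d-1)/2}$ up to such a factor. In contrast,
the gap vanishes for a suitable first-order SISO system and for a suitable
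memoryless MIMO nonlinearity. The same bounds govern the order a plant needs for
its stabilizing static gains to approximate the ball of the small-gain theorem.
\end{abstract}

\section{Introduction}

Passivity-based design lets an engineer replace a detailed model by a few
numbers. A plant that fails to be passive is summarized by two passivity indices
$(\rho,\nu)$, and is then corrected by constant feedback, feedthrough and gain
blocks. Together, these blocks form a static input-output (I/O) transformation.
Such transformations were constructed from an $\mathcal L_2$-gain bound in
\cite{Xia2018} and from passivity indices in \cite{SJZ2019}. This line of work
led to \cite{SZ2019}, which parameterizes the transformations that turn
$(\rho,\nu)$-passive systems into systems with prescribed indices, and presents
the outcome as a counterpart of the Youla parameterization.

The Youla parameterization lists all stabilizing controllers of \emph{one}
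plant, and the main theorems of \cite{SZ2019} are likewise worded for one
system. Their necessity part, however, is valid when the transformation has to
work for \emph{all} systems with the given indices. A particular plant may admit
further transformations, and Example \ref{ex.integrators} below gives a simple
instance. One may still hope that the parameterization is complete for plants
that use up their indices in every direction. For SISO systems this is so, and a
single integrator is an example. We ask whether such plants exist in the MIMO
case, and how complicated they must be.

Related work does not settle this question. \cite{Ru2026} point out that scalar
indices discard directional information, and replace them by matrices.
Scattering transformations for general quadratic supply rates are used in
\cite{Polushin2026}. Converse passivity theorems
[\cite{Colgate1988,Khong2018,KhongKao2019}] deduce passivity from stability
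against a whole class of environments, so the destabilizing environment may
depend on the system being tested. Here one plant must expose every bad
transformation. We know of no earlier bound on the order that this requires.

In this paper, we answer the question for minimal linear time-invariant (LTI)
systems with $d\ge2$ inputs and outputs. Call a $(\rho,\nu)$-passive system
\emph{$\eps$-tight} if all of its passivizing transformations belong to the
family of \cite{SZ2019} for the better indices $(\rho+\eps,\nu+\eps)$. We show
that the least order $N(d,\eps)$ of an $\eps$-tight system satisfies
\begin{equation}\label{eq.main}
\frac{\delta^{-(d-1)}}{18\,d^{3/2}}-1\;\le\;N(d,\eps)\;\le\;
\min\Big\{C_d,\;C d^6\log\frac2\delta\Big\}\,\delta^{-(d-1)}
\end{equation}
for all $\eps>0$ in the admissible range. Here $C$ is an absolute constant,
$C_d$ depends only on $d$, and $\delta\in(0,1)$ is the explicit function of
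$\rho,\nu,\eps$ given in \eqref{eq.delta}. For $\rho=\nu=0$, the range is
$0<\eps<1/2$ and $\delta^2=4\eps/(1+2\eps)$. Thus the parameterization is
incomplete for every such system, and the best accuracy available at order $n$
is $\Theta(n^{-2/(d-1)})$ for fixed $d$. The lower bound also applies to finite
collections of systems, and it has a version for any quadratic supply rate of
signature $(d,d)$.

The exponent $2/(d-1)$ is familiar from the approximation of convex bodies in
$\R^d$ by polytopes [\cite{Dudley1974,Bronshtein1975}]. It does not follow from
that theory. The boundary of the passivity cone has a $(2d-2)$-dimensional set
of directions, and a frequency response tests a continuum of them. Our lower
bound comes from a weighted phase integral for lossless systems, which extends
to lossy systems by convexity. Our upper bound comes from small sets of
orthogonal matrices that detect a large operator norm through the sign of a
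determinant.

Section \ref{sec.background} fixes the setting and states the problem. Sections
\ref{sec.lower} and \ref{sec.upper} prove the two sides of \eqref{eq.main}.
Section \ref{sec.app} derives the rates, identifies two cases without a gap, and
treats static output feedback.

\paragraph*{Notation:}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced operator
norm, $\preceq$ for the semidefinite order, and $x_+$ for $\max\{x,0\}$. We
write $X^\top$ for the transpose, also for complex $X$, and $X^*$ for the
conjugate transpose. The unit sphere of $\R^d$ is $\BS^{d-1}$ and the orthogonal
group is ${\rm O}(d)$. The degree of a rational matrix is its McMillan degree.
Stable transfer matrices are proper and have no poles in $\re s\ge0$. The
constants $C$ and $C_d$ may change from line to line.

\section{Background and Problem Formulation}\label{sec.background}

All systems have an input $u\in\R^d$ and an output $y\in\R^d$. For $\rho\nu<1/4$,
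put
\[
\varphi_{\rho,\nu}(u,y)=u^\top y-\rho\|y\|^2-\nu\|u\|^2,\qquad
\mathcal C_{\rho,\nu}=\{(u,y)\in\R^{2d}:\varphi_{\rho,\nu}(u,y)\ge0\}.
\]
A storage function is a positive-definite $C^1$ function $V$ of the state. For a
memoryless system we take $V=0$. We fix target indices with
$\rho_\star\nu_\star<1/4$ throughout. None of our bounds depends on them.

\begin{definition}
A system $\Sigma$ is \emph{I/O $(\rho,\nu)$-passive} if some storage function
satisfies $\dot V\le\varphi_{\rho,\nu}(u,y)$ along all trajectories. A matrix
$T\in GL_{2d}(\R)$ defines new signals $(\tilde u,\tilde y)=T(u,y)$. We call $T$
\emph{passivizing} for $\Sigma$, and write $T\in\T(\Sigma)$, if some storage
function satisfies
$\dot V\le\varphi_{\rho_\star,\nu_\star}(\tilde u,\tilde y)$ along all
trajectories.
\end{definition}

One may also require the transformed system to be \emph{well-posed}, meaning
that it is a state-space system with input $\tilde u$. Both bounds in
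\eqref{eq.main} hold with or without this requirement.

The family obtained from the indices alone is
\[
\T_{\rho,\nu}=\{T\in GL_{2d}(\R):
T(\mathcal C_{\rho,\nu})\subseteq \mathcal C_{\rho_\star,\nu_\star}\}.
\]
By the S-lemma, $T\in\T_{\rho,\nu}$ if and only if
$\varphi_{\rho_\star,\nu_\star}\circ T\ge\lambda\varphi_{\rho,\nu}$ for some
$\lambda>0$. This is the set parameterized in \citet[Theorem 4.1]{SZ2019}.
Multiplying the storage function by $\lambda$ shows that
$\T_{\rho,\nu}\subseteq\T(\Sigma)$ for every I/O $(\rho,\nu)$-passive $\Sigma$.
We study the reverse inclusion.

Let $\alpha>0>-\beta$ be the eigenvalues of
$\left[\begin{smallmatrix}-\nu&1/2\\1/2&-\rho\end{smallmatrix}\right]$. The form
$\varphi_{\rho+\eps,\nu+\eps}$ is indefinite for $0\le\eps<\alpha$, and becomes
negative semidefinite at $\eps=\alpha$. On this range the cones shrink with
$\eps$, so the families $\T_{\rho+\eps,\nu+\eps}$ grow.

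\begin{definition}
Let $0\le\eps<\alpha$. An I/O $(\rho,\nu)$-passive system $\Sigma$ is
\emph{$\eps$-tight} if $\T(\Sigma)\subseteq\T_{\rho+\eps,\nu+\eps}$. The number
$\gap(\Sigma)$ is the infimum of all such $\eps$, and equals $\alpha$ if there
are none.
\end{definition}

\begin{example}\label{ex.integrators}
Let all four indices be zero, so that $\alpha=1/2$. Consider two integrators,
$\dot x=u$, $y=x\in\R^2$. For $P=\diag(1,k)$ with $k>0$, the transformation
$\tilde u=u$, $\tilde y=Py$ is passivizing, with storage function
$\frac12x^\top Px$. Given $\eps<1/2$, the point $u=(1,\eta)$, $y=(1,-\eta)$ lies
in $\mathcal C_{\eps,\eps}$ for small $\eta>0$. However,
$\tilde u^\top\tilde y=1-k\eta^2<0$ for large $k$. Hence this lossless system
has the largest possible gap, $1/2$.
\end{example}

From now on, an LTI system is a real, minimal, finite-dimensional realization
$\dot x=Ax+Bu$, $y=Cx+Du$, and its \emph{order} is the dimension of $x$.

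\begin{problem}\label{prob}
For $d\ge2$ and $0<\eps<\alpha$, find the least order $N(d,\eps)$ of an
$\eps$-tight I/O $(\rho,\nu)$-passive LTI system.
\end{problem}

We work in the classical scattering variables. Let $(c_1,c_2)$ be a unit
eigenvector for $\alpha$. Both of its entries are nonzero, because the
off-diagonal entry $1/2$ is nonzero. Define $(v,w)=L(u,y)$ by
\[
v=\sqrt\alpha\,(c_1u+c_2y),\qquad w=\sqrt\beta\,(-c_2u+c_1y),
\]
and define $L_\star$ in the same way from the target indices. Then
$\varphi_{\rho+\eps,\nu+\eps}=(1-\eps/\alpha)\|v\|^2-(1+\eps/\beta)\|w\|^2$.
Therefore
\begin{equation}\label{eq.delta}
L(\mathcal C_{\rho+\eps,\nu+\eps})=\{\|w\|\le r\|v\|\},\qquad
r=\sqrt{1-\delta^2},\qquad
\delta=\sqrt{\frac{(\alpha+\beta)\eps}{\alpha(\beta+\eps)}}.
\end{equation}
As $\eps$ runs over $(0,\alpha)$, $\delta$ runs over $(0,1)$. To each
$T\in GL_{2d}(\R)$ we attach the quadratic form
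$Q_T=\varphi_{\rho_\star,\nu_\star}\circ TL^{-1}$, which has signature $(d,d)$.
The following facts are standard.

\begin{proposition}\label{prop.scattering}
Let $\Sigma$ be an I/O $(\rho,\nu)$-passive LTI system of order $n$.
\begin{itemize}
\item[i)] $\Sigma$ can be written as an LTI system of order $n$ with input $v$,
output $w$ and a Hurwitz state matrix. Its transfer matrix $S$, called the
scattering matrix, satisfies $\|S\|_\infty\le1$.
\item[ii)] If $T\in\T(\Sigma)$, then $Q_T(v,S(s)v)\ge0$ for all $v\in\R^d$ and
$s\in(0,\infty]$.
\end{itemize}
Conversely, let $S$ be real, rational and stable, of degree $n$, with
$\|S\|_\infty\le1$. If $c_1\alpha^{-1/2}I-c_2\beta^{-1/2}S(\infty)$ is
invertible, then $S$ is the scattering matrix of such a system.
\end{proposition}

\begin{proof}
As $\nabla V(0)=0$, the dissipation inequality at $x=0$ gives $\|w\|\le\|v\|$.
Thus $x=0$ and $v=0$ force $w=0$, and hence $u=0$. It follows that $v=Eu+Fx$
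with $E$ invertible, so $v$ can serve as the input. The new realization is
minimal, since it has the same state trajectories, and $(v,w)=0$ exactly when
$(u,y)=0$. The inequality $\dot V\le\|v\|^2-\|w\|^2$ bounds its
$\mathcal L_2$-gain by one. Together with minimality, this proves i).

For $s>0$, there is a trajectory whose state is proportional to $e^{st}$ and
whose scattering variables are $e^{st}(v,S(s)v)$. Integrating the dissipation
inequality of $T$ over $(-\infty,0]$ gives $0\le V(x(0))\le Q_T(v,S(s)v)/(2s)$.
The case $s=\infty$ follows by continuity.

For the converse, the bounded real lemma [\cite{Anderson1973}] provides a
positive-definite quadratic storage function for a minimal realization of $S$.
Since $u=c_1\alpha^{-1/2}v-c_2\beta^{-1/2}w$, the invertibility assumption lets
$u$ serve as the input.
\end{proof}

We also need two estimates for a uniformly distributed $a\in\BS^{d-1}$, $d\ge2$.
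Write $p(r)=\PP(a_1>r)$ and $\delta=\sqrt{1-r^2}$, where $0\le r<1$. Then
\begin{equation}\label{eq.caps}
\frac{\delta^{d-1}}{\pi d}\le p(r)\le\frac{\delta^{d-1}}2,\qquad
\PP(|a_1|<x)\le\sqrt d\,x\quad(x>0).
\end{equation}
Indeed, $p(r)=J(\delta)/(2J(1))$ with
$J(\delta)=\int_0^\delta x^{d-2}(1-x^2)^{-1/2}dx$. We have $J(1)\le\pi/2$ and
$\delta^{d-1}/d\le J(\delta)\le\delta^{d-1}J(1)$. For the second estimate, the
density of $a_1$ is at most $\sqrt{d/(2\pi)}$ if $d\ge3$. If $d=2$ and $x\le1$,
the probability is $\frac2\pi\arcsin x\le x$.

\section{A Lower Bound for All MIMO LTI Systems}\label{sec.lower}

Let $d\ge2$. For a stable rational $d\times d$ matrix $S$, possibly with complex
coefficients, and for \emph{real} unit vectors $a,b$, define
\[
h_S(a,b)=\sup_{\re s>0}\re\,b^\top S(s)a .
\]
If $h_S(a,b)<r$, a rank-one feedback of norm $1/r$ preserves stability, and this
will give a transformation outside $\T_{\rho+\eps,\nu+\eps}$. We find such a
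pair by averaging. In this section, $a$ and $b$ are independent and uniform on
$\BS^{d-1}$.

In the next two propositions, we use the substitution $s=(1-z)/(1+z)$, which
preserves the degree, to view $S$ as a function on the unit disc. By the maximum
principle, $h_S(a,b)$ is then a maximum over the unit circle. We begin with
lossless systems.

\begin{proposition}\label{prop.lossless}
Let $S$ be a rational $d\times d$ matrix of degree at most $n$, analytic on the
closed unit disc and unitary on the unit circle. Let $0\le r<1$ and
$\delta=\sqrt{1-r^2}$. Then
\begin{equation}\label{eq.average}
\E\,(h_S(a,b)-r)_+\le\tfrac12\,(1+9\sqrt d\,n)\,\delta^{d+1}.
\end{equation}
\end{proposition}

\begin{proof}
Put $U(\theta)=S(e^{\ii\theta})$ and $\Phi=-\ii U^*U'$. The matrix $\Phi$ is
Hermitian because $U$ is unitary. We recall two classical properties:
\begin{equation}\label{eq.delay}
\Phi\succeq0,\qquad \int_0^{2\pi}\tr\Phi\,d\theta\le2\pi n .
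\end{equation}
For the first, fix $\xi\in\mathbb C^d$. The function $\|S(z)\xi\|^2$ is maximal
at every point of the circle, and its outward radial derivative there is
$2\xi^*\Phi\xi$. The second is the argument principle for $\det S$, which is a
Blaschke product of degree at most $n$.

Write $U=X+\ii Y$ with $X,Y$ real, and define
\[
H=I+\delta^{-2}Y^\top Y,\qquad \phi=\tr(H^{-1}\Phi),\qquad
g(\theta)=b^\top X(\theta)a .
\]
The positive semidefinite matrix $H^{-1/2}\Phi H^{-1/2}$ has trace $\phi$, so
$\Phi\preceq\phi H$.

\emph{Step 1: the speed of $g$ above the level $r$.}
Fix $\theta$ and let $\xi=U^*b-a$, so that $\|\xi\|^2=2-2g$. Since
$U'=\ii U\Phi$ and $a^\top\Phi a$ is real,
\[
g'=-\im(b^\top U\Phi a)=-\im(\xi^*\Phi a).
\]
Suppose $g>r$. Then $\|\xi\|^2\le2(1-r)\le2\delta^2$. Moreover $\|Xa\|>r$ and
$\|Xa\|^2+\|Ya\|^2=1$, so $\|Ya\|<\delta$ and $a^\top Ha<2$. The Cauchy--Schwarz
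inequality for $\Phi$ yields
\[
|g'|\le\phi\,(\xi^*H\xi)^{1/2}(a^\top Ha)^{1/2}\le2\delta\,\|H\|^{1/2}\phi .
\]

\emph{Step 2: the probability of being above the level $r$.}
Given $a$, the probability that $g>r$ is at most $p(r)$, and it is zero unless
$a^\top Ha<2$. If $q$ is a real unit eigenvector of $H$ for the eigenvalue
$\|H\|$, then $a^\top Ha\ge\|H\|(q^\top a)^2$. By \eqref{eq.caps},
$\PP(g>r)\le p(r)\sqrt{2d/\|H\|}$. The factor $\|H\|^{1/2}$ from Step 1 cancels,
and we obtain
\begin{equation}\label{eq.speed}
\E\big[\mathbf 1_{\{g>r\}}|g'|\big]\le2\sqrt{2d}\;\delta\,p(r)\,\phi .
\end{equation}

\emph{Step 3: the integral of $\phi$.}
The matrix $W=U^\top U$ is unitary and symmetric. As $X^\top X+Y^\top Y=I$, we
have $\frac12(W+W^*)=X^\top X-Y^\top Y=I-2Y^\top Y$. Hence $H^{-1}=f(W)$, where
\[
f(e^{\ii\psi})=\frac1{1+\delta^{-2}\sin^2(\psi/2)}
=\sum_{k\in\mathbb Z}f_ke^{\ii k\psi},\qquad
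f_0=\frac1{\sqrt{1+\delta^{-2}}}\le\delta .
\]
The series converges absolutely because $f$ is smooth. From
$W'=\ii\Phi^\top W+\ii W\Phi$ and the symmetry of $W^k$, we get, for every
$k\in\mathbb Z$,
\[
(\tr W^k)'=k\tr(W^{k-1}W')=2\ii k\,\tr(W^k\Phi).
\]
Thus $\tr(W^k\Phi)$ integrates to zero over a period whenever $k\ne0$. By
\eqref{eq.delay},
\begin{equation}\label{eq.phase}
\int_0^{2\pi}\phi\,d\theta=f_0\int_0^{2\pi}\tr\Phi\,d\theta\le2\pi n\delta .
\end{equation}

Finally, $(g-r)_+$ is periodic and Lipschitz, so its maximum exceeds its value
at $0$ by at most half of its total variation:
\[
(h_S(a,b)-r)_+\le(g(0)-r)_+
+\frac12\int_0^{2\pi}\mathbf 1_{\{g>r\}}|g'|\,d\theta .
\]
The first term has mean at most $(1-r)p(r)\le\delta^2p(r)$. By \eqref{eq.speed}
and \eqref{eq.phase}, the second has mean at most
$2\pi\sqrt{2d}\,n\,\delta^2p(r)$. We conclude using $2\pi\sqrt2<9$ and
\eqref{eq.caps}.
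\end{proof}

The left-hand side of \eqref{eq.average} is convex in $S$. To treat lossy
systems, it is therefore enough to write them as averages of lossless systems of
no larger degree. We do this by applying to a realization matrix the M\"obius
averaging device that \cite{Harris1972} used for the Russo--Dye theorem.

\begin{proposition}\label{prop.lossy}
Inequality \eqref{eq.average} holds for every rational $d\times d$ matrix $S$ of
degree at most $n$ that satisfies $\|S(z)\|\le1$ on the unit disc.
\end{proposition}

\begin{proof}
By the discrete-time bounded real lemma, $S(z)=D+zC(I-zA)^{-1}B$, where $A$ has
size at most $n$ and
$R=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ satisfies
$\|R\|\le1$. Take a singular value decomposition $R=R_1\diag(\sigma_k)R_2$, and
set
\[
R_\zeta=R_1\diag\Big(\frac{\sigma_k+\zeta}{1+\sigma_k\zeta}\Big)R_2,
\qquad|\zeta|\le1,
\]
where the quotient is read as $1$ if $\sigma_k=1$. This matrix is analytic in
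$\zeta$, contractive, equal to $R$ at $\zeta=0$, and unitary for $|\zeta|=1$.
Let $S_\zeta$ be the transfer matrix it realizes. For $|\zeta|=1$, $S_\zeta$ is
a rational inner function of degree at most $n$, so Proposition
\ref{prop.lossless} applies to it.

For fixed $|z|<1$, $S_\zeta(z)$ is analytic in $\zeta$ on the closed disc. Hence
$S(z)$ is the mean of $S_\zeta(z)$ over $|\zeta|=1$. It follows that
$(h_S-r)_+$ is at most the mean of $(h_{S_\zeta}-r)_+$. Taking expectations in
$a,b$ and using Tonelli's theorem gives the claim.
\end{proof}

We can now prove the lower bound. We state it for several systems at once, which
covers the fault modes of a plant when they obey a common pair of indices.

\begin{theorem}\label{thm.lower}
Let $d\ge2$ and $0<\eps<\alpha$, and let $\delta$ be as in \eqref{eq.delta}. Let
$\Sigma_1,\dots,\Sigma_k$ be I/O $(\rho,\nu)$-passive LTI systems whose orders
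satisfy
\begin{equation}\label{eq.small}
18\,d^{3/2}\sum_{j=1}^k(n_j+1)<\delta^{-(d-1)}.
\end{equation}
Then some $T\notin\T_{\rho+\eps,\nu+\eps}$ is passivizing for all of them, and
all transformed systems are well-posed. In particular, the first inequality of
\eqref{eq.main} holds.
\end{theorem}

\begin{proof}
Let $S_j$ be the scattering matrices, and put $h=\max_jh_{S_j}$ and
$\delta_0=\delta\sqrt{1+1/d}$. As $(1+1/d)^{d+1}\le4$, condition
\eqref{eq.small} gives $\delta_0^{d-1}\le2\delta^{d-1}<1$. We may therefore
define $r_0=\sqrt{1-\delta_0^2}$, and then
$r-r_0\ge(r^2-r_0^2)/2=\delta^2/(2d)$. By Proposition \ref{prop.lossy} and
\eqref{eq.small},
\[
\E\,(h-r_0)_+\le\frac12\sum_j(1+9\sqrt d\,n_j)\,\delta_0^{d+1}
\le9\sqrt d\sum_j(n_j+1)\,\delta^{d+1}<\frac{\delta^2}{2d}\le r-r_0 .
\]
Hence there are real unit vectors $a,b$ with $h(a,b)<r$.

Let $K=r^{-1}ab^\top$. For $\kappa>0$, define
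\[
T=L_\star^{-1}\begin{bmatrix}I&-K\\0&\kappa I\end{bmatrix}L,
\qquad\text{so that}\qquad Q_T(v,w)=\|v-Kw\|^2-\kappa^2\|w\|^2 .
\]
The point $(v,w)=(a,rb)$ lies in the cone \eqref{eq.delta}, and
$Q_T(a,rb)=-\kappa^2r^2<0$. Thus $T\notin\T_{\rho+\eps,\nu+\eps}$.

On the other hand, $\det(I-KS_j(s))=1-r^{-1}b^\top S_j(s)a$ has positive real
part for $\re s\ge0$ and at $s=\infty$. So $\tilde v=v-Kw$ can serve as the
input of $\Sigma_j$, and the resulting state matrix is Hurwitz. A suitably
scaled quadratic Lyapunov function then satisfies
$\dot V_j\le\frac12\|\tilde v\|^2-\eta\|x\|^2$ for some $\eta>0$. Since $w$ is
linear in $(x,\tilde v)$, we get $\dot V_j\le Q_T(v,w)$ for all $j$ once
$\kappa$ is small. Lastly, $\tilde u$ is a fixed nonzero multiple of $\tilde v$
plus a fixed multiple of $\kappa w$. For small $\kappa$, it can therefore serve
as the input as well.
\end{proof}

\begin{remark}
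This proof, and that of Proposition \ref{prop.scattering}\,i), use only that the
supply rate equals $\|v\|^2-\|w\|^2$ after an invertible linear change of
variables. Thus they apply to any quadratic supply rate of signature $(d,d)$,
including matrix-valued indices [\cite{Ru2026}] with that signature. Under
\eqref{eq.small}, some passivizing transformation fails to map even the narrower
cone $\{\|w\|\le\sqrt{1-\delta^2}\,\|v\|\}$ into the target cone.
\end{remark}

\section{LTI Systems Matching the Lower Bound}\label{sec.upper}

We keep $d\ge2$. A tight system has to exclude every bad transformation, and not
only those built from rank-one gains. We reduce this task to a question about
finitely many determinants.

\begin{definition}
Let $0<r<1$. A finite set $\mathcal O\subset{\rm O}(d)$ is an \emph{$r$-test
set} if, for every $K\in\R^{d\times d}$ with $\|K\|\ge1/r$, some
$O\in\mathcal O$ satisfies $\det(I-KO)<0$.
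\end{definition}

A test set can be stored in one plant by giving each element its own frequency
band. Parallel band-pass sections are also used by \cite{Barkai2026}, to encode
constraints on a static gain in a hardness proof.

\begin{proposition}\label{prop.plant}
Let $0<r<r_1<1$, and suppose there is an $r_1$-test set with $M$ elements. Then
there is a real, rational, stable $S$ of degree at most $2dM$, with
$\|S\|_\infty<1$ and $S(\infty)=0$, that has the following property. For every
$K\in\R^{d\times d}$ with $\|K\|\ge1/r$, the function $\det(I-KS(s))$ vanishes
at some real $s>0$.
\end{proposition}

\begin{proof}
Let $O_1,\dots,O_M$ be the test set and $\mu=r/r_1<1$. For a large number
$\Omega$, put
\[
m(s)=\frac{\Omega s}{(1+\Omega s)(1+s/\Omega)},\qquad s_j=\Omega^{4j},\qquad
m_j(s)=m(s/s_j).
\]
For $\re s\ge0$ we have $|m(s)|\le\min\{1,\Omega|s|,\Omega/|s|\}$. Hence
$|m_j(s)|\le1/\Omega$ unless $\Omega^{4j-2}<|s|<\Omega^{4j+2}$. These ranges are
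disjoint, so $\sum_j|m_j(s)|\le1+M/\Omega$. Since $m(1)\to1$, the matrix
$[m_j(s_l)]_{l,j}$ tends to the identity as $\Omega\to\infty$.

For large $\Omega$ we can therefore find real matrices $X_j$ such that
$S=\sum_jm_jX_j$ satisfies $S(s_j)=\mu O_j$ for all $j$. Moreover,
$X_j\to\mu O_j$ as $\Omega\to\infty$, so eventually $\|S\|_\infty<1$. The matrix
$S$ is stable and strictly proper, and each of its $M$ terms has degree at most
$2d$.

If $\|K\|\ge1/r$, then $\|\mu K\|\ge1/r_1$, so $\det(I-KS(s_j))<0$ for some $j$.
The determinant tends to $1$ as $s\to\infty$, so it vanishes somewhere in
$(s_j,\infty)$.
\end{proof}

It remains to build small test sets. The group ${\rm O}(d)$ has dimension
$d(d-1)/2$, but our first construction shows that fine resolution is needed in
only $d-1$ directions.

\begin{proposition}\label{prop.grid}
For $0<r<1$ and $\delta=\sqrt{1-r^2}$, there is an $r$-test set with at most
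$C_d\,\delta^{-(d-1)}$ elements.
\end{proposition}

\begin{proof}
Put $\eta=\delta/4$. For $q\in\BS^{d-1}$, let $H_q=I-2qq^\top$. Note that
$\|H_q-H_{q'}\|=2\sin\angle(q,q')\le2\|q-q'\|$. Let $\mathcal O$ consist of all
products $PH_q$, where $P$ ranges over a $\frac18$-net of ${\rm O}(d)$ and $q$
over an $\frac\eta2$-net of $\BS^{d-1}$. The nets can be chosen so that
$\mathcal O$ has the stated size.

We claim that for all $O_0\in{\rm O}(d)$ and $a\in\BS^{d-1}$, some
$O\in\mathcal O$ satisfies
\begin{equation}\label{eq.twoscale}
\|O-O_0\|\le\tfrac12,\qquad\|Oa-O_0a\|\le\eta .
\end{equation}
Choose $P$ with $\|P-O_0H_a\|\le\frac18$. The unit vector $c=P^\top O_0a$
satisfies $\|c+a\|\le\frac18$. For $q_0=(a-c)/\|a-c\|$ we have $H_{q_0}a=c$, and
hence $PH_{q_0}a=O_0a$. As $a-c$ is within $\frac18$ of $2a$, we have
$\sin\angle(q_0,a)\le\frac1{16}$, so $\|H_{q_0}-H_a\|\le\frac18$. Thus
$\|PH_{q_0}-O_0\|\le\frac14$. Replacing $q_0$ by the nearest net point changes
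$PH_{q_0}$ by at most $\eta\le\frac14$. This proves \eqref{eq.twoscale}.

Now take a singular value decomposition $K=P_1\diag(\sigma,\Gamma)P_2^\top$ with
$\sigma=\|K\|\ge1/r$. Apply the claim to $O_0=P_2\diag(1,-I)P_1^\top$ and
$a=P_1e_1$. Partition the orthogonal matrix $Z=P_2^\top OP_1$ after its first row
and column. Then
\[
Z_{11}\ge1-\tfrac12\eta^2,\qquad\|Z_{12}\|=\|Z_{21}\|\le\eta,\qquad
\|Z_{22}+I\|\le\tfrac12 .
\]
The matrix $\Lambda=(I+\Gamma)^{-1}\Gamma$ has norm less than one, and
\[
I-\Gamma Z_{22}=(I+\Gamma)\big(I-\Lambda(Z_{22}+I)\big).
\]
Consequently $\det(I-\Gamma Z_{22})>0$ and
$\|(I-\Gamma Z_{22})^{-1}\Gamma\|\le2$. By the Schur complement formula,
$\det(I-KO)=\det(I-\diag(\sigma,\Gamma)Z)$ has the sign of
\[
1-\sigma Z_{11}-\sigma Z_{12}(I-\Gamma Z_{22})^{-1}\Gamma Z_{21}
\le1-\sigma\big(1-\tfrac52\eta^2\big).
\]
This number is negative, because $1-\frac52\eta^2>1-\frac12\delta^2\ge r$.
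\end{proof}

The constant $C_d$ above is large, as it includes a net of the whole group. To
obtain a polynomial dependence on $d$, we choose the test matrices at random.
The next proof eliminates one coordinate at a time, in the spirit of
\cite{Neretin2002}.

\begin{proposition}\label{prop.sign}
Let $O$ be Haar distributed on ${\rm O}(d)$, and let $K\in\R^{d\times d}$.
\begin{itemize}
\item[i)] For every $d\ge1$, $\PP(\det(I-KO)>0)\ge\frac12$.
\item[ii)] If $d\ge2$, $0<r<1$ and $\|K\|\ge1/r$, then
$\PP(\det(I-KO)<0)\ge\frac12p(r)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $d\ge2$ and let $\sigma$ be any singular value of $K$. By invariance of the
Haar measure, we may assume $K=\diag(\sigma,\Gamma)$. We may also replace $O$ by
$\diag(1,O')O$, where $O'$ is an independent Haar element of ${\rm O}(d-1)$.
Almost surely $\sigma O_{11}\ne1$, and then
\begin{equation}\label{eq.eliminate}
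\det\big(I-K\diag(1,O')O\big)=(1-\sigma O_{11})\det(I-F\Gamma O'),\qquad
F=O_{22}+\frac{\sigma O_{21}O_{12}}{1-\sigma O_{11}} .
\end{equation}
Here we used the Schur complement formula and the identity
$\det(I-\Gamma O'F)=\det(I-F\Gamma O')$. The matrix $F\Gamma$ does not depend on
$O'$.

We prove i) by induction. For $d=1$, at least one of the numbers $1\pm K$ is
positive. Let $d\ge2$. If all singular values of $K$ exceed one, then
$\det(I-(KO)^{-1})>0$. So $\det(I-KO)$ has the sign of $\det(-K)\det O$, which
is positive with probability $\frac12$. Otherwise, take $\sigma\le1$ in
\eqref{eq.eliminate}. The first factor is almost surely positive. Given $O$, the
second is positive with probability at least $\frac12$, by the induction
hypothesis.

For ii), take $\sigma=\|K\|$. The first factor is negative when $O_{11}>r$,
which has probability $p(r)$. Given $O$, the second factor is positive with
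probability at least $\frac12$, by i).
\end{proof}

\begin{proposition}\label{prop.random}
For $0<r<1$ and $\delta=\sqrt{1-r^2}$, there is an $r$-test set with at most
$Cd^5\log(2/\delta)\,\delta^{-(d-1)}$ elements.
\end{proposition}

\begin{proof}
We use two known results. First, a family of sets defined by one polynomial
inequality of degree $\ell$ with $k$ real parameters has Vapnik--Chervonenkis
(VC) dimension at most $2k\log_2(8e\ell)$ [\cite{Goldberg1995}]. Second,
consider a probability measure, a semialgebraic family of VC dimension at most
$\Delta\ge1$, and a number $0<\eta\le\frac12$. Then some set of at most
$C\Delta\eta^{-1}\log(1/\eta)$ points meets every member of the family whose
measure is at least $\eta$ [\cite{Haussler1987,Blumer1989}].

We apply them to the sets $\{O\in{\rm O}(d):\det(I-KO)<0\}$, indexed by $K$.
Here $k=d^2$ and $\ell=2d$, so we can take $\Delta\le Cd^3$. By Proposition
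\ref{prop.sign} and \eqref{eq.caps}, the sets with $\|K\|\ge1/r$ have Haar
measure at least $\eta=\delta^{d-1}/(2\pi d)$. Since
$\log(1/\eta)\le Cd\log(2/\delta)$, the bound follows.
\end{proof}

These constructions give the upper bound.

\begin{theorem}\label{thm.upper}
Let $d\ge2$ and $0<\eps<\alpha$, and let $\delta$ be as in \eqref{eq.delta}.
There is an $\eps$-tight I/O $(\rho,\nu)$-passive LTI system of order at most
\[
\min\{C_d,\;Cd^6\log(2/\delta)\}\,\delta^{-(d-1)}.
\]
The same system works for all target indices.
\end{theorem}

\begin{proof}
Let $\delta_1=\delta\sqrt{1-1/d}$ and $r_1=\sqrt{1-\delta_1^2}>r$. Then
$\delta_1^{-(d-1)}\le2\delta^{-(d-1)}$ and
$\log(2/\delta_1)\le2\log(2/\delta)$. Take the smaller of the $r_1$-test sets
from Propositions \ref{prop.grid} and \ref{prop.random}, and let $S$ be given by
Proposition \ref{prop.plant}. As $S(\infty)=0$ and $c_1\neq0$, Proposition
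\ref{prop.scattering} shows that $S$ is the scattering matrix of an I/O
$(\rho,\nu)$-passive system $\Sigma$ of the required order.

Suppose that some $T\in\T(\Sigma)$ lies outside $\T_{\rho+\eps,\nu+\eps}$. Then
$Q_T(v_0,w_0)<0$ at a point with $\|w_0\|\le r\|v_0\|$. Since $Q_T$ has
signature $(d,d)$, this point lies in a $d$-dimensional subspace $\mathcal N$ on
which $Q_T$ is negative definite. By Proposition \ref{prop.scattering}\,ii),
$\mathcal N$ meets the graph of $S(s)$ only at the origin, for every
$s\in(0,\infty]$.

For $s=\infty$, this says that $\mathcal N$ meets $\{w=0\}$ trivially. Hence
$\mathcal N=\{(Kw,w):w\in\R^d\}$ for a real matrix $K$. We have $w_0\ne0$ and
$Kw_0=v_0$, so $\|K\|\ge1/r$. By Proposition \ref{prop.plant}, there are $s>0$
and a real $v\ne0$ with $v=KS(s)v$. Then $(v,S(s)v)$ is a nonzero point of
$\mathcal N$ on the graph of $S(s)$, which is a contradiction.
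\end{proof}

\section{Applications}\label{sec.app}

Theorems \ref{thm.lower} and \ref{thm.upper} together establish
\eqref{eq.main}. We now read this estimate in two regimes, show that its
hypotheses are needed, and restate it for static feedback.

\subsection{The Smallest Gap at a Given Order}

\begin{corollary}\label{cor.rates}
Fix $\rho,\nu$ with $\rho\nu<1/4$, and consider I/O $(\rho,\nu)$-passive LTI
systems with $d\ge2$.
\begin{itemize}
\item[i)] Every such system of order $n$ satisfies
\[
\gap(\Sigma)\ge\frac{1/4-\rho\nu}{\sqrt{1+(\rho-\nu)^2}}\,
\big(18\,d^{3/2}(n+1)\big)^{-2/(d-1)} .
\]
In particular, $\T(\Sigma)\ne\T_{\rho,\nu}$.
\item[ii)] For fixed $d$, the infimum of the gap over systems of order at most
$n$ is $\Theta(n^{-2/(d-1)})$ as $n\to\infty$.
\item[iii)] For fixed $0<\eps<\alpha$, we have $N(d,\eps)^{1/d}\to1/\delta$ as
$d\to\infty$. Along any sequence of systems with $d\to\infty$ and
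$\log(n+1)=o(d)$, the gap tends to its largest possible value $\alpha$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq.delta},
$\frac{\alpha\beta}{\alpha+\beta}\delta^2\le\eps\le\alpha\delta^2$. Moreover,
$\alpha\beta=1/4-\rho\nu$ and $\alpha+\beta=\sqrt{1+(\rho-\nu)^2}$. If $\Sigma$
is $\eps$-tight with $\eps>0$, Theorem \ref{thm.lower} gives
$\delta^{-(d-1)}\le18d^{3/2}(n+1)$, so $\eps$ is at least the bound in i). That
bound is less than $\alpha$, and tightness persists when $\eps$ increases. This
proves i).

For ii), combine i) with Theorem \ref{thm.upper}, applied with
$\delta=(C_d/n)^{1/(d-1)}$. The limit in iii) follows from \eqref{eq.main}. It
implies that, for each $\eps\in(0,\alpha)$, systems of subexponential order are
eventually not $\eps$-tight.
\end{proof}

\begin{example}
Take $\rho=\nu=0$, $d=10$ and $\eps=0.01$, so that $\delta^{-2}=25.5$. By
Theorem \ref{thm.lower}, every passive ten-channel LTI system with at most
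$3700$ states has a passivizing transformation outside $\T_{0.01,\,0.01}$.
\end{example}

\subsection{Two Cases Without a Gap}

Corollary \ref{cor.rates}\,i) fails for $d=1$, and it fails for nonlinear
systems. The following examples also confirm that $\T_{\rho,\nu}$ is exactly the
set of transformations that passivize all I/O $(\rho,\nu)$-passive systems.

\begin{proposition}
Let $\rho\nu<1/4$. The equality $\T(\Sigma)=\T_{\rho,\nu}$ holds for some I/O
$(\rho,\nu)$-passive system of each of the following kinds:
\begin{itemize}
\item[i)] a first-order LTI system, if $d=1$;
\item[ii)] a smooth memoryless system $y=\psi(u)$, if $d\ge2$.
\end{itemize}
\end{proposition}

\begin{proof}
For i), take $S(s)=\pm(1-s)/(1+s)$. At least one sign meets the invertibility
condition in Proposition \ref{prop.scattering}. As $s$ runs over $(0,\infty)$,
$S(s)$ runs over $(-1,1)$. Hence every $T\in\T(\Sigma)$ has $Q_T\ge0$ on
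$\{|w|<|v|\}$, and therefore on its closure. This means that
$T\in\T_{\rho,\nu}$.

For ii), let $k=c_2/c_1$, so that $\varphi_{\rho,\nu}(u,ku)>0$ for $u\ne0$.
Choose points $(u_j,y_j)$, $j\ge1$, with $\|u_j\|=j$ and
$\varphi_{\rho,\nu}(u_j,y_j)>0$, whose rays are dense in
$\mathcal C_{\rho,\nu}$. The open set $\{y:\varphi_{\rho,\nu}(u_j,y)>0\}$ is a
ball, a half-space or the exterior of a ball. It is connected as $d\ge2$, so it
contains a smooth path $\gamma_j$ with $\gamma_j(0)=ku_j$ and $\gamma_j(1)=y_j$.

Let $\chi_j:\R^d\to[0,1]$ be smooth, equal to one at $u_j$, and supported in a
ball of radius less than $\frac12$ around $u_j$. Put
\[
\psi(u)=ku+\sum_j\big(\gamma_j(\chi_j(u))-ku_j\big).
\]
If the supports are small enough, the graph of $\psi$ lies in
$\mathcal C_{\rho,\nu}$, by compactness of the paths. The graph contains every
$(u_j,y_j)$. So any $T\in\T(\Sigma)$ maps a dense set of rays of
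$\mathcal C_{\rho,\nu}$ into the closed cone
$\mathcal C_{\rho_\star,\nu_\star}$.
\end{proof}

\subsection{A Converse Small-Gain Theorem with a Single Plant}

Let $S$ be a real, rational, stable $d\times d$ matrix with
$\|S\|_\infty\le1$. By the small-gain theorem, every $K\in\R^{d\times d}$ with
$\|K\|<1$ gives a well-posed and stable loop $w=Sv$, $v=Kw$. Let
$\gamma(S)\in[1,\infty]$ be the supremum of $\|K\|$ over all real gains that
give such a loop. This is the outer radius of the set of stabilizing gains. The
inner radius is the real stability radius, which was computed by \cite{Qiu1995}.

\begin{corollary}
Let $d\ge2$, $0<r<1$ and $\delta=\sqrt{1-r^2}$. The least degree of such an $S$
with $\gamma(S)\le1/r$ obeys both bounds in \eqref{eq.main}.
\end{corollary}

\begin{proof}
Suppose the degree is below the lower bound. The proof of Theorem
\ref{thm.lower} gives unit vectors $a,b$ with $h_S(a,b)<r$. Choose $r'$ with
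$\max\{h_S(a,b),0\}<r'<r$. As in that proof, $ab^\top/r'$ is stabilizing, so
$\gamma(S)>1/r$. For the upper bound, take the matrix $S$ from the proof of
Theorem \ref{thm.upper}. By Proposition \ref{prop.plant}, every real gain of
norm at least $1/r$ creates a positive real closed-loop pole.
\end{proof}

\section{Conclusions}

The parameterization of \cite{SZ2019} is exact for the class of all systems with
given indices. We showed that it omits passivizing transformations of every
individual minimal LTI system with at least two channels. For a fixed number $d$
of channels, the smallest gap at order $n$ decays like $n^{-2/(d-1)}$. For a
fixed gap, the required order grows exponentially in $d$, at a rate that we
computed exactly. The omitted transformations can be taken to be simple: in
scattering variables, they consist of a rank-one feedback and a scalar gain.

Two questions remain open. The first is whether the logarithm in \eqref{eq.main}
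can be removed while keeping a factor polynomial in $d$. The second is how to
find the vectors $a,b$ of Theorem \ref{thm.lower} efficiently and
deterministically from a realization, as our proof obtains them by averaging.

\end{document}
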